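# A Short Convergence Proof for the Asynchronous Parallel Bundle Method in Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel bundle method of Fischer and Helmberg minimizes a Lagrangian dual function by unsynchronized processes, each working on a subset of the multipliers. They proved subsequential convergence to primal and dual optimal solutions of the relaxation when the set of dual optimizers is nonempty and bounded. We give a short, self-contained proof that covers both of their algorithms at once. Their analysis of concurrent updates is replaced by one invariant: each subproblem has constant optimal value on a box around the current center, and this box can only shrink until the subproblem takes part in a descent step. For convergence of the dual values, and for optimality of the accumulation points along a suitable subsequence, the proof needs only that the dual function is bounded from below.

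**Keywords:** bundle methods, asynchronous algorithms, Lagrangian relaxation

**MSC 2010:** 90C25; 65K05, 65Y05, 90C06

## 1. Introduction

Let $V$ and $M$ be finite sets indexing subproblems and coupling constraints. For $v\in V$ let $\Omega_v\subset\mathbb R^{n_v}$ be nonempty and compact and let $h_v\colon\Omega_v\to\mathbb R$ be arbitrary. The problem of interest is

$$(P)\qquad \text{maximize } \sum_{v\in V}h_v(x_v)\quad\text{subject to}\quad Ax=b,\quad x_v\in\Omega_v\ (v\in V),$$

where $A$ has no zero row. We write $A_v$ for the column block of $v$ and $A_{jv}$ for row $j\in M$ of this block. For every $v\in V$ and $y\in\mathbb R^M$, an oracle returns a maximizer in

$$f_v(y):=\max_{\xi\in\Omega_v}L_v(\xi,y),\qquad L_v(\xi,y):=h_v(\xi)-y^TA_v\xi .$$

The dual problem and the convexified primal problem are

$$(D)\qquad \text{minimize } f(y):=b^Ty+\sum_{v\in V}f_v(y),\quad y\in\mathbb R^M,$$

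$$(\operatorname{conv}P)\qquad \text{maximize } \bar h(x):=\sum_{v\in V}\bar h_v(x_v)\quad\text{subject to}\quad Ax=b,\quad x_v\in\operatorname{conv}\Omega_v\ (v\in V).$$

Here the hypograph of $\bar h_v$ is the closed convex hull of the hypograph of $h_v$.

Fischer and Helmberg [2] solve $(D)$ by parallel processes. A process reserves some multipliers and the subproblems interacting with them, runs a bundle method on this part, and writes the result back. Their first algorithm reads the interactions off the zero pattern of $A$. The second learns them during the run, so that a process may work with incomplete and outdated information. Their main result [2, Theorems 17 and 44] assumes that $\operatorname{Argmin}f$ is nonempty and bounded. It states that, along a suitable subsequence, all accumulation points of the centers solve $(D)$ and all accumulation points of the primal aggregates solve $(\operatorname{conv}P)$.

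Most of the original proof shows that concurrent updates keep the shared data correct. For the second algorithm this takes a simultaneous induction on nine statements, several of them about all running processes, followed by a comparison of local and global data [2, Lemmas 30–32 and Observation 40]. Our proof rests on three points.

1. **One invariant suffices.** Each $f_v$ is constant on a box around the center, and processes that have not reserved $v$ can only shrink this box (Lemma 4). So the assumptions under which a process started are still true when it finishes, and the induction need not carry any statement about running processes.
2. **Null steps matter only after learning has ended.** The learned sets change finitely often. We compare local and global models only for processes during which nothing is learned, and for these the comparison is immediate (Lemma 6).
3. **Summability concludes both cases.** Whether there are finitely or infinitely many descent steps, the predicted decrease is summable along a sequence of processes (Lemma 8). This also removes the need for bounded level sets, a question left open in [2].

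Theorem 9 accordingly derives the two conclusions of [2], and convergence of the dual values, from the sole hypothesis $\inf f>-\infty$. Under this weaker hypothesis we do not claim that the centers have an accumulation point.

Several ingredients come from earlier work. From [2] we take the algorithm, the sign and support conditions behind the boxes, the argument of Observation 1, the form of the two progress estimates, and the use of finiteness of the learned sets. Lemma 2 is the classical null step argument [4]. Controlling the product of center and aggregate subgradient in place of assuming bounded iterates is familiar from sequential bundle methods [5], and related results are known for smooth descent methods [7]. We reprove what we use.

The closest later work is the journal paper [3], which generalizes the method of [2] and also announces a simplified analysis. Only its abstract was available to us, so our comparisons, including that of the hypotheses, refer to [2]. The asynchronous bundle method of [1] treats outdated evaluations as an inexact oracle and is a different algorithm.

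Section 2 collects two elementary facts. Section 3 states the algorithm, proves its consistency and then establishes convergence.

## 2. General Setting

Put $W_v:=\operatorname{conv}\{(h_v(\xi),\xi):\xi\in\Omega_v\}$. The affine function $\xi\mapsto f_v(y)+y^TA_v\xi$ majorizes $h_v$ and hence $\bar h_v$. Therefore

$$l_v\le\bar h_v(x_v)\le f_v(y)+y^TA_vx_v\qquad\text{for all }(l_v,x_v)\in W_v,\ y\in\mathbb R^M. \tag{2.1}$$

In particular, $\bar h(x)\le f(y)$ for all $y$ and all $x$ feasible for $(\operatorname{conv}P)$.

The values of multiplier $j$ that cannot raise the Lagrangian of $v$ form the set

$$H_{jv}:=\{r\in\mathbb R: rA_{jv}\xi\ge0\text{ for all }\xi\in\Omega_v\},$$

which always contains $0$.

**Observation 1** *Let $p,q\in\mathbb R^M$ and let $\xi$ maximize $L_v(\cdot,p)$. If*

$$q_j-p_j\in H_{jv}\quad\text{and}\quad(q_j-p_j)A_{jv}\xi=0\qquad\text{for all }j\in M, \tag{2.2}$$

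*then $f_v(q)=f_v(p)$.*

**Proof.** We have $L_v(\cdot,q)\le L_v(\cdot,p)$ on $\Omega_v$, with equality at $\xi$. □

Next we recall the bundle iteration at a fixed center $c$, with weight $u>0$ and descent parameter $\rho\in(0,1)$. Let $\psi$ be the pointwise maximum of a convex family of affine functions with uniformly bounded gradients. A member $a$ of the family, the *aggregate*, determines the *candidate* $z=c-\frac1u\nabla a$ and the *predicted decrease*

$$D(a):=\psi(c)-a(z)=\psi(c)-a(c)+\tfrac1u\|\nabla a\|^2 .$$

The *descent test* is $\psi(c)-\psi(z)\ge\rho D(a)$. If it fails, the oracle supplies a member $\tilde a$ with $\tilde a(z)=\psi(z)$. The next aggregate then minimizes

$$\theta(a):=\psi(c)-a(c)+\tfrac1{2u}\|\nabla a\|^2\ge0$$

over a part of the family that contains the segment from $a$ to $\tilde a$.

**Lemma 2** *For every $\eta>0$, after finitely many iterations either $D(a)<\eta$ or the descent test holds.*

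**Proof.** In an iteration where neither happens,

$$\tilde a(z)-a(z)=\psi(z)-\psi(c)+D(a)>(1-\rho)\eta .$$

For $\lambda\in[0,1]$ we have

$$\theta(a+\lambda(\tilde a-a))=\theta(a)-\lambda\big(\tilde a(z)-a(z)\big)+\tfrac{\lambda^2}{2u}\|\nabla\tilde a-\nabla a\|^2 .$$

As the gradients are bounded, a small fixed $\lambda$ shows that each such iteration lowers $\theta$ by at least a fixed positive amount. Since $\theta\ge0$, there are only finitely many of them. □

## 3. The Asynchronous Parallel Method

We restate the extended algorithm of [2, Section 4.5] in lighter notation. Writing accesses to the global data are exclusive and are counted by a marker $\sigma=0,1,2,\dots$. The state at $\sigma$ consists of

- the center $y^\sigma\in\mathbb R^M$,
- stored values $\phi_v^\sigma\in\mathbb R$ and aggregates $w_v^\sigma=(l_v^\sigma,x_v^\sigma)\in W_v$ for $v\in V$,
- sets $K_v^\sigma\subseteq M$ of constraints known to interact with $v\in V$,
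- the arc set $E^\sigma\subseteq M\times M$ of the dependency graph.

The first three items are called $\hat y$, $f_v$, $(\bar l_v,\bar x_v)$ and $J_v$ in [2]. The global predicted decrease is

$$\Delta^\sigma:=\sum_{v\in V}e_v^\sigma+\tfrac1u\|g^\sigma\|^2,\qquad e_v^\sigma:=\phi_v^\sigma-l_v^\sigma+(y^\sigma)^TA_vx_v^\sigma,\qquad g^\sigma:=b-Ax^\sigma .$$

### 3.1. The Subspace Problem of a Process

A process $\pi$ makes two writing accesses. Its *selection* leads from a marker $s$ to $s+1$, and its *update* leads from a later marker $t$ to $t+1$. In between it is *running*. At $s$ it chooses a set $J\subseteq M$, which determines

$$U:=\{v:K_v^s\cap J\ne\emptyset\},\qquad \bar J:=\bigcup_{v\in U}K_v^s\setminus J,\qquad \Delta_\pi^\sigma:=\sum_{v\in U}e_v^\sigma+\tfrac1u\|g_J^\sigma\|^2 .$$

While running, $\pi$ *owns* the elements of $J$ and of $U$. The blocking sets of [2] list the owned elements.

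For $z\in\mathbb R^J$, the process evaluates subproblem $v\in U$ at the vector $p_v(z)\in\mathbb R^M$ given by

$$p_v(z)_j:=\begin{cases}z_j,& j\in K_v^s\cap J,\\ y_j^s,& j\in K_v^s\setminus J,\\ 0,& j\notin K_v^s.\end{cases}$$

Its center, its objective and its minorants are $c:=y_J^s$ and

$$\psi(z):=b_J^Tz+\sum_{v\in U}f_v(p_v(z)),\qquad a_w(z):=b_J^Tz+\sum_{v\in U}\big(l_v-p_v(z)^TA_vx_v\big),$$

where $w=(l_v,x_v)_{v\in U}\in\prod_{v\in U}W_v$. By (2.1) and compactness of the $\Omega_v$, this fits the setting of Lemma 2. We abbreviate $D(w):=D(a_w)$.

### 3.2. The Parallel Bundle Algorithm

The parameters are $u>0$, $\rho,\tau_1,\tau_2\in(0,1)$, $\tau_3\in[0,1-\tau_2)$, $\varepsilon\ge0$ and $N\in\mathbb N$. Data not mentioned in a step are left unchanged.

**1. Initialization.** Set $y^0=0$, let $x_v^0$ maximize $h_v$, and put $\phi_v^0=l_v^0=h_v(x_v^0)$. Choose any $E^0$ and any sets $K_v^0\supseteq\{j:A_{jv}x_v^0\ne0\}$.

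**2. Processes.** The algorithm stops at the first marker with $\Delta^\sigma\le\varepsilon(|f(y^\sigma)|+1)$. Until then, it starts new processes whenever fewer than $N$ are present. Each does the following.

**(a) Selection.** Choose a seed $\hat\jmath\in M$ and a set $J\subseteq M$ such that

- (S1) $J$ contains every $j$ with $(\hat\jmath,j)\in E^s$,
- (S2) $\Delta_\pi^s\ge\tau_1\Delta^s$,
- (S3) no other process owns an element of $U$ or of $J\cup\bar J$.

If there is no such choice, try again after the next change of the global data.

**(b) Setup.** Form $\psi$ and take $w_U^s$ as the first aggregate.

**(c) Solution.** Run the bundle iteration at $c$, testing the following in order for each aggregate $w$.

- If $D(w)<\tau_2\Delta_\pi^s$, end with a *null result* and put $z:=c$.
- If the descent test holds, end with a *descent result* and let $z$ be the candidate.

Let $\bar w=(\bar l_v,\bar x_v)_{v\in U}$ be the last aggregate, and let $\hat x_v$ maximize $L_v(\cdot,p_v(z))$ for $v\in U$.

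**(d) Update.** Let $\tilde y$ be $y^t$ with its $J$-part replaced by $z$. For each $v\in V$, obtain $K_v^{t+1}$ from $K_v^t$ by adding

- all $j\in J$ with $z_j\notin H_{jv}$, and
- if $v\in U$, all $j\in M$ with $A_{jv}\hat x_v\ne0$ or $A_{jv}\bar x_v\ne0$.

The process is *good* if it passes two tests:

- (T1) For $v\in U$ and $j\in K_v^{t+1}\setminus K_v^s$ we have $\tilde y_jA_{jv}\hat x_v=\tilde y_jA_{jv}\bar x_v=0$, and also $z_j\in H_{jv}$ if $j\in J$.
- (T2) For $v\notin U$ we have $K_v^{t+1}\cap J=\emptyset$.

A good process sets $w_U^{t+1}:=\bar w$ and continues according to its result.

- With a descent result it makes a *descent step*: $y^{t+1}:=\tilde y$ and $\phi_v^{t+1}:=f_v(p_v(z))$ for $v\in U$.
- With a null result it forms $\hat J:=\bigcup_{v\in U}K_v^{t+1}\setminus J$ and checks whether
$$\tfrac1u\|g_{\hat J}^{t+1}\|^2-\tfrac1u\|g_{\hat J}^{t}\|^2>\tau_3\Delta_\pi^s. \tag{Dep}$$
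If so, and if $\bar J\ne\emptyset$, it enlarges the arc set so that it contains $(\hat\jmath,j^*)$ for some $j^*\in\bar J$.

The enlargement of the $K_v$ is (4.29)–(4.30) of [2], and (T1), (T2) are its tests (4.31)–(4.34). The particular rule for $j^*$ in [2] is not needed. As there, every oracle call and every step that can be executed is completed in finite time. No bound on delays is assumed.

**Remark 3** The first algorithm of [2] is the special case $K_v^0=\{j:A_{jv}\ne0\}$. These sets cannot grow, so every process is good, and $p_v$ discards only multipliers that do not affect $v$. That algorithm blocks only $U$, but this implies all of (S3). Indeed, as $A$ has no zero row, each $j\in J\cup\bar J$ lies in $K_v^0$ for some $v\in U$, and an owner of $j$ would also own $v$.

### 3.3. Consistency of the Updates

The sets $K_v^\sigma$ and $E^\sigma$ never shrink. The entries $y_j$, $\phi_v$ and $w_v$ are changed only by their owner, which is unique by (S3). Hence every process satisfies

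$$y_J^t=c,\qquad \phi_U^t=\phi_U^s,\qquad w_U^t=w_U^s. \tag{3.1}$$

The central object of the proof is the *box* of subproblem $v$,

$$Q_v^\sigma:=\{q\in\mathbb R^M:\ q_j=y_j^\sigma\text{ for }j\in K_v^\sigma,\quad q_j\in H_{jv}\text{ for }j\notin K_v^\sigma\}.$$

**Lemma 4** *For every $v\in V$ and every marker $\sigma$:*

*(i) $y^\sigma\in Q_v^\sigma$, and $A_{jv}x_v^\sigma=0$ for $j\notin K_v^\sigma$.*

*(ii) $Q_v^{\sigma+1}\subseteq Q_v^\sigma$, unless the access at $\sigma$ is a descent step of the owner of $v$.*

*(iii) $f_v(q)=\phi_v^\sigma$ for all $q\in Q_v^\sigma$.*

**Proof.** (i) This holds initially, and step (d) adds to $K_v$ every index at which a new value of $y$ or $x_v$ would violate it.

(ii) Only descent steps move the center, and by (T2) those with $v\notin U$ do not move it on $K_v^{\sigma+1}$. So any $q\in Q_v^{\sigma+1}$ agrees with $y^\sigma$ on $K_v^{\sigma+1}\supseteq K_v^\sigma$. For $j\in K_v^{\sigma+1}\setminus K_v^\sigma$ we get $q_j=y_j^\sigma\in H_{jv}$ from (i). Thus $q\in Q_v^\sigma$.

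A process is the only owner of its subproblems while it runs. Therefore (i) and (ii) give, for every process,

$$y^t\in Q_v^t\subseteq Q_v^s\qquad(v\in U). \tag{3.2}$$

(iii) For $\sigma=0$, apply Observation 1 with $p=0$ and $\xi=x_v^0$. By (ii), the claim then persists through every access other than a descent step with $v\in U$. Consider such a step and let $q\in Q_v^{t+1}$. We verify (2.2) for $p=p_v(z)$ and $\xi=\hat x_v$, noting that $p_j=0$ for $j\notin K_v^s$.

- If $j\in K_v^s$, then $q_j=\tilde y_j=p_j$. For $j\in J$ this is the definition, and for $j\notin J$ it follows from (3.2).
- If $j\in K_v^{t+1}\setminus K_v^s$, then $q_j=\tilde y_j$, so $q_jA_{jv}\hat x_v=0$ by (T1). Moreover $q_j\in H_{jv}$, by (T1) for $j\in J$ and by (3.2) for $j\notin J$.
- If $j\notin K_v^{t+1}$, then $q_j\in H_{jv}$ by the definition of the box, and $A_{jv}\hat x_v=0$ by the construction of $K_v^{t+1}$.

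Hence $f_v(q)=f_v(p_v(z))=\phi_v^{t+1}$. □

Since $y^\sigma\in Q_v^\sigma$ and $p_v(c)\in Q_v^s$, part (iii) shows that the stored values are correct both globally and locally:

$$\phi_v^\sigma=f_v(y^\sigma)\quad(v\in V),\qquad\quad \phi_v^s=f_v(p_v(c))\quad(v\in U). \tag{3.3}$$

With (2.1) it follows that $e_v^\sigma\ge0$ and $\Delta^\sigma\ge0$.

### 3.4. Convergence Analysis

We first bound the progress of a single update.

**Lemma 5** *A descent step satisfies*

$$f(y^t)-f(y^{t+1})\ \ge\ \rho\max\big\{\tau_1\tau_2\Delta^s,\ u\|y^{t+1}-y^t\|^2\big\}.$$

*In particular, $f(y^\sigma)$ is non-increasing in $\sigma$.*

**Proof.** By (3.1), (3.3) and the descent test,

$$f(y^t)-f(y^{t+1})=b_J^T(c-z)+\sum_{v\in U}(\phi_v^t-\phi_v^{t+1})=\psi(c)-\psi(z)\ge\rho D(\bar w).$$

The result was not null, so $D(\bar w)\ge\tau_2\Delta_\pi^s\ge\tau_1\tau_2\Delta^s$ by (S2). Also $D(\bar w)\ge\frac1u\|\nabla a_{\bar w}\|^2=u\|z-c\|^2$. □

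Call a process *quiet* if $E^{t+1}=E^s$ and $K_v^{t+1}=K_v^s$ for all $v\in V$.

**Lemma 6** *A quiet process is good. If it has a null result, then*

$$\Delta^t-\Delta^{t+1}\ge\tau_1(1-\tau_2-\tau_3)\Delta^s .$$

**Proof.** Write $K_v$ for the unchanged sets. Test (T1) is vacuous, and (T2) holds by the definition of $U$.

Assume a null result and let $\sigma\in\{s,t,t+1\}$. For $v\in U$, (3.1)–(3.3) show that $\phi_v^\sigma=f_v(p_v(c))$ and that $y^\sigma$ agrees with $p_v(c)$ on $K_v$. For all $v$, the vector $A_vx_v^\sigma$ vanishes outside $K_v$ by Lemma 4(i). Consequently, with $w=w_U^\sigma$,

$$\sum_{v\in U}e_v^\sigma=\psi(c)-a_w(c),\qquad g_j^\sigma=b_j-\sum_{v:\,j\in K_v}A_{jv}x_v^\sigma=(\nabla a_w)_j\quad(j\in J).$$

Thus $\Delta_\pi^\sigma=D(w_U^\sigma)$. This gives $\Delta_\pi^t=\Delta_\pi^s$ by (3.1), and $\Delta_\pi^{t+1}=D(\bar w)<\tau_2\Delta_\pi^s$.

The update changes only $w_U$. So it affects only the $e_v$ with $v\in U$ and the $g_j$ with $j\in J\cup\hat J$, where now $\hat J=\bar J$. Condition (Dep) fails, for otherwise $\bar J\ne\emptyset$ and $E^{t+1}$ would contain an arc from $\hat\jmath$ into $\bar J$, which by (S1) is not in $E^s$. Therefore

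$$\Delta^t-\Delta^{t+1}\ge\Delta_\pi^t-\Delta_\pi^{t+1}-\tau_3\Delta_\pi^s\ge(1-\tau_2-\tau_3)\Delta_\pi^s,$$

and (S2) completes the proof. □

The algorithm cannot get stuck.

**Observation 7** *Every marker at which the algorithm does not stop is followed by another one.*

**Proof.** A running process has $\Delta_\pi^s\ge\tau_1\Delta^s>0$, so it reaches its update by Lemma 2.

If no process is running at $\sigma$, the choice $J=M$ satisfies (S1) and (S3). For this choice, $v\notin U$ means $K_v^\sigma=\emptyset$. Such a $v$ has never been owned, so $\phi_v^\sigma=l_v^\sigma$ as at initialization, and $A_vx_v^\sigma=0$ by Lemma 4(i). Hence $e_v^\sigma=0$. It follows that $\Delta_\pi^\sigma=\Delta^\sigma$, so (S2) holds and a selection is possible. □

**Lemma 8** *Suppose that $f$ is bounded from below and the algorithm does not stop. Then there is an infinite set $\Sigma^*$ of markers along which $\Delta^\sigma\to0$ and $(y^\sigma)^Tg^\sigma\to0$.*

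**Proof.** It suffices to find distinct markers $s_1,s_2,\dots$ and a constant $C$ with

$$\sum_{k}\Delta^{s_k}<\infty,\qquad \|y^{s_k}\|^2\le Ck. \tag{3.4}$$

Indeed, summability forces $k\Delta^{s_k}\to0$ along a subsequence, and $\big((y^{s_k})^Tg^{s_k}\big)^2\le Cu\,k\Delta^{s_k}$.

Suppose first that there are infinitely many descent steps. Let $d_k$ be the displacement of the center in the $k$-th of them, and let $s_k$ be the selection marker of the process making it. Since $f$ is bounded from below, Lemma 5 gives $\sum_k\Delta^{s_k}<\infty$ and $C:=\sum_k\|d_k\|^2<\infty$. The center $y^{s_k}$ is the sum of some of $d_1,\dots,d_{k-1}$, so $\|y^{s_k}\|^2\le Ck$ by the Cauchy–Schwarz inequality.

Otherwise, as $M$ and $V$ are finite, there is a marker $\sigma_0$ from which on no descent step occurs and $E$ and all $K_v$ are constant. At most $N$ processes are running at $\sigma_0$. Hence, from some marker $\sigma_1\ge\sigma_0$ on, every update belongs to a process with $s\ge\sigma_0$. These processes are quiet, hence good, and so they have null results. There are infinitely many of them, by Observation 7 and because at most $N$ run at a time. Let $s_1,s_2,\dots$ be their selection markers. Selections do not change $\Delta$, so summing Lemma 6 yields

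$$\tau_1(1-\tau_2-\tau_3)\sum_k\Delta^{s_k}\le\Delta^{\sigma_1}.$$

The center is constant from $\sigma_0$ on, and (3.4) follows. □

In particular, for $\varepsilon>0$ the algorithm stops whenever $f$ is bounded from below. As in [2], the convergence theorem concerns $\varepsilon=0$. If such a run stops, we regard its last state as repeated at all later markers.

**Theorem 9** *Let $\varepsilon=0$ and let $f$ be bounded from below. For both parallel bundle algorithms, $f(y^\sigma)\to\inf f$, and there is an infinite set $\Sigma^*$ of markers such that*

*(i) every accumulation point of $(y^\sigma)$, and so of $(y^\sigma)_{\sigma\in\Sigma^*}$, is optimal for $(D)$,*

*(ii) $(x^\sigma)_{\sigma\in\Sigma^*}$ has accumulation points, and all of them are optimal for $(\operatorname{conv}P)$.*

*If $\operatorname{Argmin}f$ is nonempty and bounded, then $(y^\sigma)$ is bounded, so the accumulation points in (i) exist as well.*

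**Proof.** By Lemma 5, $f(y^\sigma)$ decreases to a limit $f_\infty\ge\inf f$. Take $\Sigma^*$ from Lemma 8. If the run stops, then $\Delta^\sigma=0$ and $g^\sigma=0$ in its last state, and the set of all markers has the same two properties. Along $\Sigma^*$ we have $g^\sigma\to0$ and, by (3.3),

$$f(y^\sigma)-\sum_{v\in V}l_v^\sigma=\sum_{v\in V}e_v^\sigma+(y^\sigma)^Tg^\sigma\to0 .$$

The points $x^\sigma$ lie in the compact set $\prod_v\operatorname{conv}\Omega_v$. Let $x^*$ be any of their accumulation points along $\Sigma^*$. Then $Ax^*=b$. Since $\bar h$ is upper semicontinuous and $\bar h(x^\sigma)\ge\sum_vl_v^\sigma$ by (2.1), we obtain

$$\bar h(x^*)\ge f_\infty\ge\inf f\ge\bar h(x)\qquad\text{for every }x\text{ feasible for }(\operatorname{conv}P).$$

This proves (ii). Taking $x=x^*$ gives $f_\infty=\inf f$, and (i) follows from the continuity of the finite convex function $f$.

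Finally, if one level set of a finite convex function is nonempty and bounded, then all its level sets are bounded [6, Corollary 8.7.1]. This gives the last assertion, because $f(y^\sigma)\le f(0)$. □
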